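\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\title{On minimal characterizations of nonsymmetric determinantal kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real $n\times n$ matrix $K$ defines a determinantal point process (DPP) exactly when $2^n$ explicit determinants are non-negative. We determine which of these determinants matter once the column and row spaces of $K$ minus a diagonal kernel are known. They are indexed by the sign patterns of the products of one vector from each space. When the off-diagonal blocks of $K$ have rank at most $r$, this gives a necessary and sufficient condition made of $O_r(n^{2r-2})$ determinants or of $O_r(n^{r-1})$ linear programs, and hence a polynomial time test for each fixed $r$. We prove that none of these conditions can be removed, and that the exponent $2r-2$ is optimal among all descriptions by polynomial inequalities of bounded degree. If a small amount of noise is tolerated, the number of determinants can be made independent of $n$.
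\end{abstract}

\bigskip

Determinantal point processes go back to the work of Macchi \cite{Macchi} on fermions, and on finite sets they have become a standard model for random subsets \cite{KT}. A symmetric matrix is the kernel of a DPP if and only if its spectrum lies in $[0,1]$. Nonsymmetric kernels are of interest because they allow positive correlations \cite{Brunel,Gartrell,GL}, but their validity cannot be read from the spectrum.

\medskip

Poinas \cite[Theorem 2.1]{Poinas} characterized the valid kernels in three ways: by $2^n$ determinants, by one determinant with a parameter ranging over $(0,1)^n$, and by a sign condition on all vectors of $\R^n$. He made the answer explicit for matrices of rank one and for rank one perturbations of $\frac12I_n$. For the closely related class of $P$-matrices, recognition is co-NP-complete \cite{Coxson} and the standard test takes $O(2^n)$ operations \cite{TL}. Applications therefore rely on the condition $\|I_n-2K\|_2\leq1$, or on equivalent forms of it \cite{Gartrell,GL}, which is only sufficient.

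\medskip

We show that the exponent in the number of conditions is governed by the rank of $K$ away from its diagonal. After some preliminaries in Section \ref{sec:def}, we prove in Section \ref{sec:main} a characterization (Theorem \ref{th:main}) that uses only an explicit subfamily of the $2^n$ determinants. It gives back the determinant criterion of \cite{Poinas} when nothing is known about $K$, and it has polynomial size when the off-diagonal rank is bounded (Theorem \ref{th:rank}). In Section \ref{sec:opt} we show that this subfamily is the smallest possible and that the diagonal part cannot be replaced by $2\times2$ blocks. We also confirm the co-NP-completeness expected in \cite{Poinas}, already for rank one perturbations of symmetric kernels. Section \ref{sec:noise} gives an approximate characterization whose size does not depend on $n$.

\medskip

The closest earlier result we know is the regularity criterion of Baumann \cite{Baumann} and Rohn \cite{Rohn}, which tests an $r\times r$ interval matrix on $2^{2r-1}$ of its $2^{r^2}$ vertices. It corresponds to one particular pair of subspaces in Proposition \ref{prop:vertex}. The criteria of \cite{Popova} for general parametric matrices are exponential in the number of parameters. Testing a matrix one orthant at a time, as we do in Theorem \ref{th:main}(c), is a classical idea \cite{GN,Rump,JR}. What we add there is the identification of the orthants that are needed.

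\section{Definitions and known results}\label{sec:def}

\subsection{Notations and definitions}

Let $[n]=\{1,\dots,n\}$ and let $\cM_n(\R)$ be the set of real $n\times n$ matrices. The submatrix of $M$ with rows in $S$ and columns in $T$ is $M_{S,T}$, and $M_S=M_{S,S}$. The diagonal matrix with diagonal $x$ is $D(x)$, the indicator vector of $S$ is $\one_S$, and $1_n=\one_{[n]}$.

For $K\in\cM_n(\R)$, let $\mu_K$ be the signed measure on the subsets of $[n]$ defined by $\sum_{T\supset S}\mu_K(T)=\det(K_S)$ for all $S$. Its total mass is $1$.

\begin{definition}
The matrix $K$ is a \textbf{DPP kernel} if $\mu_K(S)\geq0$ for all $S\subset[n]$. It is \textbf{strict} if $\mu_K(S)>0$ for all $S\subset[n]$.
\end{definition}

\noindent For $p\in[0,1]^n$ put $K[p]=D(p)(I_n-K)+D(1_n-p)K$. Inclusion-exclusion and multilinearity in the rows give
\begin{equation}\label{eq:expand}
\mu_K(S)=\det K[\one_{S^c}],\qquad \det K[p]=\sum_{T\subset[n]}\mu_K(T)\prod_{i\in T}(1-p_i)\prod_{i\notin T}p_i .
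\end{equation}
The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 2.1]{Poinas}}]\label{th:Poinas}
Each of the following properties is equivalent to $K$ being a DPP kernel.
\begin{enumerate}[label=(\alph*)]
\item $\det K[p]\geq0$ for all $p\in\{0,1\}^n$.
\item $\det K[p]>0$ for all $p\in(0,1)^n$.
\item Every non-zero $x\in\R^n$ has a coordinate $x_i\neq0$ such that $(Kx)_i/x_i\in[0,1]$.
\end{enumerate}
\end{theorem}

\subsection{Adding noise to a kernel}

For $\epsilon\in(0,\frac12)$ let $K^\epsilon=(1-2\epsilon)K+\epsilon I_n$. When $K$ is a DPP kernel, $K^\epsilon$ describes the process obtained by switching the state of each point independently with probability $\epsilon$ \cite[Proposition 1.8]{Poinas}. Denote by
\[m_k(S)=\sum_{T:\,|T\triangle S|=k}\mu_K(T)\]
the mass at distance $k$ from $S$. In particular $m_0(S)=\mu_K(S)$ and $\sum_km_k(S)=1$. By \eqref{eq:expand},
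\begin{equation}\label{eq:noise}
\mu_{K^\epsilon}(S)=\det K[\epsilon\one_S+(1-\epsilon)\one_{S^c}]=\sum_{k=0}^n\epsilon^k(1-\epsilon)^{n-k}m_k(S).
\end{equation}

\begin{lemma}\label{lem:strict}
If $K$ is a DPP kernel then every $K^\epsilon$ is strict. If $K^\epsilon$ is strict for arbitrarily small $\epsilon$ then $K$ is a DPP kernel. Finally, $K$ is strict if and only if $K[p]$ is invertible for all $p\in[0,1]^n$.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:noise}. If $K$ is strict then $\det K[p]>0$ on $[0,1]^n$ by \eqref{eq:expand}. Conversely, if $\det K[p]$ does not vanish on $[0,1]^n$ then it has everywhere the sign of $\det K[\frac121_n]=2^{-n}$.
\end{proof}

\subsection{Sign patterns of subspaces}

For a subspace $U$ of $\R^n$, let $U^*$ be the set of vectors of $U$ with no zero coordinate. We call $U$ \textbf{full} if $U^*\neq\emptyset$. In that case $U^*$ is dense in $U$, so that
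\begin{equation}\label{eq:dense}
\forall w\in U,\ \exists u\in U^*\ \text{such that}\ u_iw_i\geq0\ \text{for all}\ i\in[n].
\end{equation}

\begin{definition}
Let $U,V$ be full subspaces of $\R^n$ and $d\in[0,1]^n$. Writing $S(u,v)=\{i:u_iv_i<0\}$, we define
\begin{gather*}
\Sigma(V)=\{\sgn(v):v\in V^*\}\subset\{-1,1\}^n,\qquad \cF(U,V)=\{S(u,v):u\in U^*,\ v\in V^*\},\\
\cK(d,U,V)=\{D(d)+N:\ \im N\subset U,\ \im N^T\subset V\}.
\end{gather*}
\end{definition}

\noindent Let $\nu(n,r)=\sum_{k=0}^{r-1}\binom{n-1}{k}\leq n^{r-1}$. By Schl\"afli's bound (see \cite{Cover}), $n$ hyperplanes through the origin cut $\R^r$ into at most $2\nu(n,r)$ open regions. Since $S(u,v)=S(-u,-v)$, subspaces of dimension at most $r$ satisfy
\begin{equation}\label{eq:count}
|\Sigma(V)|\leq2\nu(n,r),\qquad|\cF(U,V)|\leq2\nu(n,r)^2.
\end{equation}

We also record a change of variables. For $q\in(0,1)$ let
\[c_i(q)=q(1-d_i)+(1-q)d_i\in[\min(q,1-q),1],\qquad \phi_i(q)=\frac{1-2q}{c_i(q)},\]
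and put $\phi(p)=(\phi_i(p_i))_{i\in[n]}$. For $K=D(d)+N$, direct computations give
\begin{equation}\label{eq:change}
\det K[p]=\det\big(I_n+D(\phi(p))N\big)\prod_{i=1}^nc_i(p_i),\qquad \phi_i(q)-\phi_i(q')=\frac{q'-q}{c_i(q)c_i(q')}.
\end{equation}
When $d\in(0,1)^n$, the $c_i$ are positive on $[0,1]$ and these identities hold on the closed cube.

\section{Reducing the number of conditions}\label{sec:main}

\subsection{A vertex criterion}

The following fact on piecewise linear maps is classical (see \cite[Chapter 2]{Scholtes}). We include its short proof.

\begin{lemma}\label{lem:onto}
Let $\Phi:\R^n\to\R^n$ be continuous. Assume that $\R^n$ is covered by finitely many closed convex polyhedral cones, on each of which $\Phi$ agrees with a linear map of positive determinant. Then $\Phi$ is surjective.
\end{lemma}
\begin{proof}
We have $\|\Phi(z)\|\geq c\|z\|$ for some $c>0$. Thus $\Phi$ is proper and has a Brouwer degree, which is zero if $\Phi$ omits a value. Let $B$ be the union of the boundaries in $\R^n$ of the cones. The set $\Phi(B)$ is Lebesgue negligible while $\Phi(\R^n)$ is not, so we can choose $y\in\Phi(\R^n)\setminus\Phi(B)$. The point $y$ has finitely many preimages. Each is interior to a cone, so the Jacobian of $\Phi$ is positive there. The degree is therefore $|\Phi^{-1}(y)|\geq1$.
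\end{proof}

\noindent Given a box $Q=\prod_i[a_i,b_i]$ with $a_i\leq b_i$ and a set $S\subset[n]$, let $t^S$ be the vertex of $Q$ with $t^S_i=b_i$ for $i\in S$ and $t^S_i=a_i$ otherwise.

\begin{proposition}\label{prop:vertex}
Let $U,V$ be full subspaces and let $N\in\cM_n(\R)$ satisfy $\im N\subset U$ and $\im N^T\subset V$. If $\det(I_n+D(t^S)N)>0$ for all $S\in\cF(U,V)$, then $\det(I_n+D(t)N)>0$ for all $t\in Q$.
\end{proposition}
\begin{proof}
Since $Q$ is connected, it is enough to show that $\det(I_n+D(t)N)=\det(I_n+ND(t))$ does not vanish on $Q$. Assume that $w+ND(t)w=0$ for some $t\in Q$ and $w\neq0$. Then $w\in U$, and we choose $u\in U^*$ as in \eqref{eq:dense}. Define continuous maps $\psi,\Phi:\R^n\to\R^n$ by
\[\psi(y)_i=\begin{cases}b_iy_i&\text{if }u_iy_i<0,\\ a_iy_i&\text{otherwise,}\end{cases}\qquad\Phi(z)=z+\psi(N^Tz).\]
By construction $u_i\psi(y)_i\leq u_it_iy_i$. Multiplying by $w_i/u_i\geq0$ and summing over $i$ gives
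\begin{equation}\label{eq:half}
\forall z\in\R^n,\quad\langle w,\Phi(z)\rangle\leq\langle w,z+D(t)N^Tz\rangle=\langle w+ND(t)w,z\rangle=0.
\end{equation}

On the other hand $N^Tz\in V$ for all $z$. By \eqref{eq:dense} applied to $V$, the cones
\[C_\tau=\{z:\ \tau_i(N^Tz)_i\geq0\ \text{for all}\ i\},\qquad\tau\in\Sigma(V),\]
cover $\R^n$. Fix $\tau\in\Sigma(V)$ and put $S=S(u,\tau)\in\cF(U,V)$. If $z\in C_\tau$ and $y=N^Tz$, then each $y_i$ is zero or has the sign $\tau_i$, and in both cases $\psi(y)_i=t^S_iy_i$. Hence $\Phi$ agrees on $C_\tau$ with $I_n+D(t^S)N^T$, whose determinant is
\[\det(I_n+ND(t^S))=\det(I_n+D(t^S)N)>0.\]
Lemma \ref{lem:onto} provides $z$ with $\Phi(z)=w$, and \eqref{eq:half} becomes $\|w\|^2\leq0$, a contradiction.
\end{proof}

\noindent The determinant $\det(I_n+D(t)N)$ depends on $t$ only through the bilinear form
\begin{equation}\label{eq:pi}
\pi(t):(u,v)\in U\times V\mapsto\sum_{i=1}^nt_iu_iv_i .
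\end{equation}
Indeed, if the columns of $X$ and $Y$ are bases of $U$ and $V$, then $N=XGY^T$ for some matrix $G$ and the determinant equals $\det(I+GY^TD(t)X)$. In dimension $r$ the polytope $\pi(Q)$ can have of order $n^{r^2-1}$ vertices. Proposition \ref{prop:vertex} needs only $O(n^{2r-2})$ of them. The Baumann--Rohn criterion corresponds to the index set $[r]\times[r]$, with $U$ and $V$ the functions of the first and of the second index.

\subsection{Characterization of DPP kernels}

\begin{theorem}\label{th:main}
Let $d\in[0,1]^n$, let $U,V$ be full subspaces of $\R^n$ and let $K\in\cK(d,U,V)$. Each of the following properties is equivalent to $K$ being a DPP kernel.
\begin{enumerate}[label=(\alph*)]
\item For all $S\in\cF(U,V)$, the first non-zero term of $\mu_K(S),m_1(S),\dots,m_n(S)$ is positive.
\item For all $S\in\cF(U,V)$ and $\epsilon\in(0,\frac12)$, $\det K[\epsilon\one_S+(1-\epsilon)\one_{S^c}]>0$.
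\item For all $\tau\in\Sigma(V)$ and $\delta>0$, there exists $x\in\R^n$ with $\sgn(x)=\tau$ such that
\[\forall i\in[n],\quad-\delta<\frac{(Kx)_i}{x_i}<1+\delta.\]
\end{enumerate}
Moreover, if $d\in(0,1)^n$ then $K$ is strict if and only if $\mu_K(S)>0$ for all $S\in\cF(U,V)$, and also if and only if (c) holds with $\delta=0$.
\end{theorem}
\begin{proof}
Write $K=D(d)+N$. We first assume that $d\in(0,1)^n$ and prove the two criteria for strictness.

Let $Q=\phi([0,1]^n)=\prod_i[-\frac1{1-d_i},\frac1{d_i}]$. Then $t^S=\phi(\one_{S^c})$, so by \eqref{eq:expand} and \eqref{eq:change} the number $\mu_K(S)$ is a positive multiple of $\det(I_n+D(t^S)N)$. The first criterion thus follows from Proposition \ref{prop:vertex}.

For $\delta=0$ and a given $\tau$, the requirement on $x$ in (c) is the linear system
\begin{equation}\label{eq:LP}
\forall i\in[n],\quad\tau_i(Kx)_i>0\quad\text{and}\quad\tau_i((I_n-K)x)_i>0.
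\end{equation}
By Gordan's theorem, it has no solution if and only if $K^T\alpha+(I_n-K)^T\beta=0$ for some $(\alpha,\beta)\neq(0,0)$ with $\tau_i\alpha_i\geq0$ and $\tau_i\beta_i\geq0$ for all $i$. Writing $y=\alpha+\beta$ and $\beta=D(p)y$, this means that
\begin{equation}\label{eq:dual}
K[p]^Ty=0\quad\text{for some}\ p\in[0,1]^n\ \text{and}\ y\neq0\ \text{with}\ \tau_iy_i\geq0\ \text{for all}\ i.
\end{equation}
If $K$ is strict, Lemma \ref{lem:strict} excludes \eqref{eq:dual} for every $\tau$. If $K$ is not strict, the same lemma gives $p\in[0,1]^n$ and $y\neq0$ with $K[p]^Ty=0$, that is,
\[(c_i(p_i)y_i)_{i\in[n]}=-N^TD(1_n-2p)y\in V.\]
As $c_i(p_i)>0$, property \eqref{eq:dense} yields $\tau\in\Sigma(V)$ for which \eqref{eq:dual} holds. This proves the second criterion.

Now let $d\in[0,1]^n$. The matrix $K^\epsilon$ belongs to $\cK(d^\epsilon,U,V)$ with $d^\epsilon=(1-2\epsilon)d+\epsilon1_n\in(0,1)^n$, so both criteria apply to it. By \eqref{eq:noise}, a DPP kernel satisfies (b). For small $\epsilon$, the quantity \eqref{eq:noise} has the sign of the first non-zero $m_k(S)$. Hence (b) implies (a), and (a) implies that $\mu_{K^\epsilon}$ is positive on $\cF(U,V)$ for all small $\epsilon$. In that case $K^\epsilon$ is strict for all small $\epsilon$ and $K$ is a DPP kernel.

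Finally, with $\delta=\epsilon/(1-2\epsilon)$, the inequalities in (c) are equivalent to $0<(K^\epsilon x)_i/x_i<1$. So (c) holds if and only if every $K^\epsilon$ is strict, and we conclude with Lemma \ref{lem:strict}.
\end{proof}

\noindent With $U=V=\R^n$, the matrix $K$ is arbitrary, $\cF(U,V)$ contains all subsets, and (a) amounts to Theorem \ref{th:Poinas}(a). By \eqref{eq:count}, condition (c) involves exponentially fewer than $2^n$ orthants as soon as $\dim V\leq\gamma n$ with a fixed $\gamma<\frac12$.

The terms $m_k(S)$ with $k\geq1$ only serve to break ties, and by \eqref{eq:noise} they are read from a single determinant in the variable $\epsilon$. They cannot be dropped. For $n\geq2$, take $K=-1_n1_n^T$, $d=0$ and $U=V=\R1_n$. Then $\mu_K$ is non-negative on $\cF(U,V)=\{\emptyset,[n]\}$, but $K$ is not a DPP kernel.

\subsection{Kernels of low off-diagonal rank}

Theorem \ref{th:main} assumes that a decomposition of $K$ is given. We now remove this assumption without changing the exponents. Define the \textbf{off-diagonal rank} of $K$ as $\max_{S\subset[n]}\rank(K_{S,S^c})$. It is at most $\rank(K-D(d))$ for every $d\in\R^n$.

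\begin{theorem}\label{th:rank}
Let $K\in\cM_n(\R)$ have off-diagonal rank at most $r$, with $r\geq1$. In $n^{O(1)}$ operations one can either show that $K$ is not a DPP kernel, or find $d\in[0,1]^n$ and full subspaces $U,V$ such that $K\in\cK(d,U,V)$ and
\[|\Sigma(V)|\leq4\cdot8^r\nu(n,r),\qquad|\cF(U,V)|\leq8^{r+1}\nu(n,r)^2.\]
If $K$ is rational with bit size $\ell$, one can decide whether it is a DPP kernel in time $8^r\nu(n,r)\,\ell^{O(1)}$.
\end{theorem}
\begin{proof}
Start from $I=J=\emptyset$. As long as there are distinct $i,j\notin I\cup J$ such that $K_{I\cup\{i\},J\cup\{j\}}$ is invertible, add $i$ to $I$ and $j$ to $J$. The two sets stay disjoint, so $|I|=|J|\leq r$ at the end. Let $R=(I\cup J)^c$. By the Schur complement formula, the stopping rule means that
\begin{equation}\label{eq:schur}
K_R=D(g)+K_{R,J}(K_{I,J})^{-1}K_{I,R}
\end{equation}
for some $g\in\R^R$, where the last term is zero if $I=\emptyset$.

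Let $B=\{i\in R:g_i\notin[0,1]\}$. If $|B|>|I|$, there is a non-zero $x$ supported in $B$ with $K_{I,[n]}x=0$. By \eqref{eq:schur}, $(Kx)_i/x_i=g_i\notin[0,1]$ whenever $x_i\neq0$. Then $K$ is not a DPP kernel, by Theorem \ref{th:Poinas}(c).

Otherwise the set $A=I\cup J\cup B$ has at most $3r$ elements. Put $d_i=0$ on $A$, $d_i=g_i$ on $A^c$, and $N=K-D(d)$. By \eqref{eq:schur}, all columns of $N_{A^c,[n]}$ lie in $W=\im K_{A^c,A}$, which has dimension at most $r$. Let $Z\subset A^c$ be the set of coordinates that vanish identically on $W$. Then $W+\R\one_Z$ is full in $\R^{A^c}$ and has at most $4\nu(n,r)$ sign patterns. We take $U=\R^A\oplus(W+\R\one_Z)$, and we define $V$ in the same way from the row space of $K_{A,A^c}$. The bound on $|\Sigma(V)|$ follows. The sets of $\cF(U,V)$ have at most $8^r$ traces on $A$ and at most $8\nu(n,r)^2$ traces on $A^c$, which gives the other bound.

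Assume now that the entries of $K$ are rational with common denominator $h$. Then $\mu_K(T)\in h^{-n}\mathbb{Z}$ and $|\mu_K(T)|\leq H:=n!\,(1+\max|K_{i,j}|)^n$. By \eqref{eq:noise}, $\mu_{K^\epsilon}(S)$ is an average of the $\mu_K(T)$ in which $T=S$ has weight at least $1-n\epsilon$. Hence $|\mu_{K^\epsilon}(S)-\mu_K(S)|\leq2n\epsilon H$. For $\epsilon=1/(4nHh^n)$, which has polynomial bit size, $K$ is therefore a DPP kernel if and only if $K^\epsilon$ is strict. This is decided by solving the system \eqref{eq:LP} for $K^\epsilon$ and each $\tau\in\Sigma(V)$.

It remains to list $\Sigma(V)$. A sequence of signs $\tau_1,\dots,\tau_k$ extends to an element of $\Sigma(V)$ if and only if the system $\tau_iv_i>0$, $i\leq k$, has a solution in $V$. Extending such sequences one sign at a time takes at most $2n|\Sigma(V)|$ linear programs of polynomial size.
\end{proof}

\subsection{Examples}\label{sec:examples}

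\subsubsection*{Polynomial kernels}

Let $x_1<\dots<x_n$, $r\leq n$, $d\in(0,1)^n$ and $K_{i,j}=d_i\one_{i=j}+P(x_i,x_j)$, where $P$ is a real polynomial of degree less than $r$ in each variable. We take for $U=V$ the evaluations at $x_1,\dots,x_n$ of the polynomials of degree less than $r$. Then $\Sigma(V)$ consists of the sequences with at most $r-1$ sign changes, and $\cF(U,V)$ of the sets whose indicator changes value at most $2r-2$ times. Thus
\begin{equation}\label{eq:poly}
|\Sigma(V)|=2\nu(n,r),\qquad|\cF(U,V)|=2\nu(n,2r-1).
\end{equation}
For instance, when $r=2$, all subsets have positive mass as soon as the intervals of $[n]$ and their complements do.

\subsubsection*{$L$-ensembles and $P$-matrices}

Let $L=D(\lambda)+N$ with all $\lambda_i>0$, $\im N\subset U$ and $\im N^T\subset V$. For the box $\prod_i[0,1/\lambda_i]$ we have $\det(I_n+D(t^S)N)=\det(L_S)/\prod_{i\in S}\lambda_i$. By Proposition \ref{prop:vertex}, all principal minors of $L$ are positive if and only if those indexed by $\cF(U,V)$ are.

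\section{Optimality of the characterization}\label{sec:opt}

\subsection{No condition can be removed}

\begin{theorem}\label{th:minimal}
Let $d\in(0,1)^n$, let $U,V$ be full subspaces and write $\cK=\cK(d,U,V)$.
\begin{enumerate}[label=(\alph*)]
\item For every $S\in\cF(U,V)$, there is $K\in\cK$ such that $\mu_K(S)<0$ and $\mu_K(T)>0$ for all $T\neq S$.
\item For every $\tau\in\Sigma(V)$, there is $K\in\cK$ which is not a DPP kernel but meets the condition of Theorem \ref{th:main}(c) for all sign patterns other than $\pm\tau$.
\item Let $P_1,\dots,P_k$ be non-zero polynomials on the affine space $\cK$ whose signs at $K$ determine whether $K$ is a DPP kernel. Then $\sum_j\deg P_j\geq|\cF(U,V)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[label=(\alph*)]
\item Write $S=S(u,v)$ with $u\in U^*$ and $v\in V^*$, and let $K(s)=D(d)+suv^T$. Use the box $\prod_i[-\frac1{1-d_i},\frac1{d_i}]$. By \eqref{eq:change},
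\[\mu_{K(s)}(T)=(1+s\kappa(T))\prod_{i\in T}d_i\prod_{i\notin T}(1-d_i),\qquad\kappa(T)=\sum_{i=1}^nt^T_iu_iv_i.\]
The function $\kappa$ has a unique minimum, at $T=S$, and $\kappa(S)<0$. At $s_0=-1/\kappa(S)$, the mass of $S$ is zero with a negative derivative in $s$, and all other masses are positive. It suffices to take $s$ slightly larger than $s_0$.

\item Take the same matrix with $\sgn(v)=\tau$. If $\tau'\neq\pm\tau$, the numbers $\tau'_iv_i$ take both signs, so some $x$ with $\sgn(x)=\tau'$ is orthogonal to $v$. It satisfies $(Kx)_i/x_i=d_i$ for all $i$.

\item Fix $S$ and keep the notation of (a). Near $K(s_0)$, the DPP kernels of $\cK$ are defined by the single inequality $\mu_K(S)\geq0$. The polynomial $K\mapsto\mu_K(S)$ has a non-zero gradient at $K(s_0)$. So exactly one of its irreducible factors, say $g_S$, vanishes there, and the boundary of the set of DPP kernels is locally the smooth hypersurface $\{g_S=0\}$.

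The product $P=\prod_jP_j$ vanishes on this piece of hypersurface, since the signs of the $P_j$ are locally constant wherever $P\neq0$. The common zeros of two coprime polynomials have codimension at least two, so $g_S$ divides $P$. For $T\in\cF(U,V)\setminus\{S\}$, the factor $g_T$ does not vanish at $K(s_0)$, because the mass of $T$ does not. Hence $P$ has at least $|\cF(U,V)|$ pairwise non-proportional irreducible factors.\qedhere
\end{enumerate}
\end{proof}

\noindent Combining (a) with Theorem \ref{th:main}, we see that positivity of $\mu_K$ on a family of sets implies strictness for all $K\in\cK$ if and only if this family contains $\cF(U,V)$. By \eqref{eq:poly}, the orders $n^{r-1}$ and $n^{2r-2}$ are both attained. By (c), no other choice of polynomials of bounded degree can lower the exponent $2r-2$.

\subsection{The hypotheses cannot be relaxed}

The next proof encodes a subset sum as a linear dependence, an idea that we take from \cite{Khachiyan,Erickson}. Consider the following problem: given non-empty finite sets of integers $\Theta_1,\dots,\Theta_m$ and an integer $s$, are there $\theta_j\in\Theta_j$ with $\sum_j\theta_j=s$? It is NP-complete when each set has two elements, since it then contains Subset Sum. With parameter $m$ it is the list version of $m$-SUM, which is not fixed-parameter tractable unless $\mathrm{FPT}=\mathrm{W}[1]$ \cite{DF,ALW}.

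\begin{theorem}\label{th:hard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every even $n\geq6$, there are a symmetric DPP kernel $K_1$, block diagonal with $2\times2$ blocks, and a plane $U$ with the following property. Each of $2^{n/2}$ distinct sets is the only set of negative mass for some matrix $K_1+N$ with $\im N\subset U$ and $\im N^T\subset U$.
\item Recognizing rational DPP kernels is co-NP-complete. This remains true for matrices that differ by rank at most one from a symmetric DPP kernel, and for matrices that differ by rank at most two from a block diagonal DPP kernel with $2\times2$ blocks.
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, DPP kernels of rank $r$ and bit size $\ell$ cannot be recognized in time $f(r)\ell^{O(1)}$ with $f$ computable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an instance with $m\geq3$. The ground set consists of the $n$ pairs $(j,\theta)$ with $\theta\in\Theta_j$. Let $e_0,\dots,e_m$ be the canonical basis of $\R^{m+1}$ and let $A$ be the matrix whose row $(j,\theta)$ is $e_j-\theta e_0$. Put
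\[\xi=e_1+\dots+e_m-se_0,\qquad\gamma=\|\xi\|^2-1\geq2,\qquad L=A\Big(I_{m+1}-\frac1\gamma(\xi+e_0)(\xi-e_0)^T\Big)A^T.\]
For a set $S$ of pairs, let $\Pi_S$ be the orthogonal projection on the orthogonal complement of the rows of $A$ indexed by $S$. If these rows are independent, the rank one update formula gives
\begin{align*}
\det(L_S)&=\det((AA^T)_S)\Big(1-\frac1\gamma\big\langle\xi-e_0,(I_{m+1}-\Pi_S)(\xi+e_0)\big\rangle\Big)\\
&=\frac1\gamma\det((AA^T)_S)\big(\|\Pi_S\xi\|^2-\|\Pi_Se_0\|^2\big).
\end{align*}
If they are dependent, both sides are zero. There are three cases.
\begin{itemize}
\item If $S$ contains two pairs with the same $j$, then $\Pi_Se_0=0$, so $\det(L_S)\geq0$.
\item If some $j$ does not appear in $S$, then $\Pi_Se_j=e_j$. Hence $\|\Pi_S\xi\|\geq1\geq\|\Pi_Se_0\|$ and $\det(L_S)\geq0$.
\item Otherwise $S=\{(j,\theta_j):j\in[m]\}$. Then $\Pi_S$ projects on the line spanned by $z=e_0+\sum_j\theta_je_j$, and $\det((AA^T)_S)=1+\sum_j\theta_j^2=\|z\|^2$. Hence $\det(L_S)=\big((\sum_j\theta_j-s)^2-1\big)/\gamma$.
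\end{itemize}
So the negative principal minors of $L$ correspond exactly to the solutions of the instance, and they equal $-1/\gamma$.

Recall that $\det(I_n+L)=\sum_S\det(L_S)$. If this vanishes then the instance has a solution, and the reduction outputs the invalid $2\times2$ kernel $D(2,0)$. Otherwise it outputs $K=L(I_n+L)^{-1}$, for which $\mu_K(S)=\det(L_S)/\det(I_n+L)$. As $\det(L_\emptyset)=1$, the matrix $K$ is a DPP kernel if and only if the instance has no solution. Since $\rank K\leq m+1$, this proves (c).

Let $\vartheta=-Ae_0$ and $L_0=AA^T$. Then $L_0=L_1+\vartheta\vartheta^T$, where $L_1$ is block diagonal with one block of ones for each $j$. Both matrices are positive semi-definite, so $K_a=L_a(I_n+L_a)^{-1}$ is a symmetric DPP kernel for $a\in\{0,1\}$. Moreover
\begin{equation}\label{eq:resolvent}
K-K_a=(I_n+L_a)^{-1}(L-L_a)(I_n+L)^{-1}=(I_n+L)^{-1}(L-L_a)(I_n+L_a)^{-1}.
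\end{equation}
Thus $\rank(K-K_0)\leq1$ and $\rank(K-K_1)\leq2$. Taking $|\Theta_j|=2$ proves the hardness in (b). The problem is in co-NP because a set of negative mass is a certificate.

For (a), let $\Theta_j=\{0,2^{j-1}\}$ and let $s$ range over $\{0,\dots,2^m-1\}$. Each of these instances has exactly one solution, and these solutions are distinct. In particular $\det(I_n+L)\geq1-1/\gamma>0$, so the solution is the only set of negative mass. Since $A\xi=1_n+s\vartheta$, the rows and columns of $L-L_1$ lie in the span of $1_n$ and $\vartheta$. By \eqref{eq:resolvent}, we can take for $U$ the image of this span under $(I_n+L_1)^{-1}$, which does not depend on $s$.
\end{proof}

\section{A characterization whose size does not depend on $n$}\label{sec:noise}

We now combine Proposition \ref{prop:vertex} with the following sampling theorem of Talagrand \cite{Talagrand}, in the form given by Cohen and Peng \cite{CP}.

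\begin{proposition}[\cite{Talagrand,CP}]\label{prop:sample}
There is a universal constant $C_0$ with the following property. For every subspace $W\subset\R^n$ of dimension at most $k$ and every $\eta\in(0,1)$, there is $\omega\in\R_+^n$ with at most $C_0k\eta^{-2}\log(2k/\eta)$ non-zero coordinates such that
\[\forall g\in W,\quad\sum_i|g_i|\leq\sum_i\omega_i|g_i|\leq(1+\eta)\sum_i|g_i|.\]
\end{proposition}

\begin{theorem}\label{th:noise}
Let $d\in[0,1]^n$, let $U,V$ be full subspaces of dimension at most $r$, and let $\epsilon\in(0,\frac12)$. There is a set $\mathcal G\subset(0,1)^n$ of at most $(Cr/\epsilon)^{10r}$ points, with $C$ universal, such that for all $K\in\cK(d,U,V)$,
\[K\ \text{is a DPP kernel}\ \Rightarrow\ \forall p\in\mathcal G,\ \det K[p]>0\ \Rightarrow\ K^\epsilon\ \text{is a DPP kernel}.\]
\end{theorem}
\begin{proof}
The first implication holds for any $\mathcal G$, by Theorem \ref{th:Poinas}(b). For the second, consider the box $Q_\epsilon=\phi([\epsilon,1-\epsilon]^n)$, with center $t^0$ and half side lengths $h_i$. Using \eqref{eq:change}, $c_i(\epsilon/2)\leq1$ and $c_i(1-\epsilon)\geq\epsilon$, we get
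\[\phi_i(\epsilon/2)-\phi_i(\epsilon)\geq\frac{\epsilon}{2c_i(\epsilon)}\geq\frac{\epsilon^2}{2c_i(\epsilon)c_i(1-\epsilon)}\geq\epsilon^2h_i.\]
The same bound holds at the other endpoint. Hence $t^0+(1+\epsilon^2)(Q_\epsilon-t^0)\subset Q_{\epsilon/2}$.

Let $W$ be the span of the vectors $(u_iv_i)_{i\in[n]}$ with $u\in U$ and $v\in V$. Its dimension is at most $r^2$. Apply Proposition \ref{prop:sample} to $D(h)W$ with $\eta=\epsilon^2$. We obtain weights $\omega$ whose support $E$ has at most $(C_1r/\epsilon)^5$ elements, with $C_1$ universal. Let
\[Q'=\prod_i[t^0_i-\omega_ih_i,\ t^0_i+\omega_ih_i].\]
With $\pi$ as in \eqref{eq:pi}, every linear functional of $\pi(t)$ has the form $\langle g,t\rangle$ with $g\in W$. Its maximum is $\sum_ih_i|g_i|$ on $Q_\epsilon-t^0$ and $\sum_i\omega_ih_i|g_i|$ on $Q'-t^0$. Comparing support functions gives
\[\pi(Q_\epsilon)\subset\pi(Q')\subset\pi(Q_{\epsilon/2}).\]

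The vertex $t^S$ of $Q'$ depends only on $S\cap E$. By \eqref{eq:count} applied to the restrictions of $U$ and $V$ to $E$, the sets $S\in\cF(U,V)$ give at most $2|E|^{2r-2}$ distinct vertices. For each of them choose $p\in[\frac\epsilon2,1-\frac\epsilon2]^n$ with $\pi(\phi(p))=\pi(t^S)$, and let $\mathcal G$ be the set of these points.

Let $K=D(d)+N\in\cK(d,U,V)$ satisfy $\det K[p]>0$ on $\mathcal G$. Recall that $\det(I_n+D(t)N)$ depends only on $\pi(t)$. By \eqref{eq:change} and Proposition \ref{prop:vertex}, it is positive on $Q'$, and therefore on $Q_\epsilon$. So $\det K[p]>0$ on $[\epsilon,1-\epsilon]^n$, and $K^\epsilon$ is strict by \eqref{eq:noise}.
\end{proof}

\section{Discussion and open problems}

For a perturbation of an independent process with given column and row spaces, we have identified the configurations whose masses decide whether it is a DPP. As a consequence, models of bounded off-diagonal rank can be checked exactly in polynomial time, without restricting them to the ball $\|I_n-2K\|_2\leq1$. We end with three questions that our arguments do not settle.

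\subsubsection*{Kernels without structure}
Our results save nothing when the off-diagonal rank is close to $n/2$. For $U=V=\R^n$, Theorem \ref{th:minimal}(c) shows that every polynomial description has total degree at least $2^n$, but this is not a lower bound on running time. We do not know whether all DPP kernels can be recognized in time $c^n\ell^{O(1)}$ for some $c<2$.

\subsubsection*{Degenerate diagonals}
Theorem \ref{th:main} allows $d_i\in\{0,1\}$, whereas we proved minimality only for $d\in(0,1)^n$. It would be interesting to know the smallest description in the remaining cases.

\subsubsection*{Dependence on the noise}
We did not optimize the exponent $10r$ in Theorem \ref{th:noise}. What is the smallest size of $\mathcal G$, uniformly in $n$, for fixed $r$ as $\epsilon\to0$?

\begin{thebibliography}{99}
\bibitem{ALW} A. Abboud, K. Lewi and R. Williams. Losing weight by gaining edges. In \emph{Proc. ESA}, 2014.
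\bibitem{Baumann} M. Baumann. A regularity criterion for interval matrices. In \emph{Collection of Scientific Papers Honouring Prof. Dr. K. Nickel on Occasion of his 60th Birthday, Part I}, Freiburg, 1984.
\bibitem{Brunel} V.-E. Brunel. Learning signed determinantal point processes through the principal minor assignment problem. In \emph{Proc. NeurIPS}, 2018.
\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{Proc. STOC}, 2015.
\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14, 1965.
\bibitem{Coxson} G. E. Coxson. The $P$-matrix problem is co-NP-complete. \emph{Math. Programming}, 64, 1994.
\bibitem{DF} R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theoret. Comput. Sci.}, 141, 1995.
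\bibitem{Erickson} J. Erickson. New lower bounds for convex hull problems in odd dimensions. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{GN} D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.}, 159, 1965.
\bibitem{Gartrell} M. Gartrell, V.-E. Brunel, E. Dohmatob and S. Krichene. Learning nonsymmetric determinantal point processes. In \emph{Proc. NeurIPS}, 2019.
\bibitem{GL} C. Gouri\'eroux and Y. Lu. Identification and estimation of nonsymmetric determinantal point processes. arXiv:2610.14520, 2026.
\bibitem{JR} C. Jansson and J. Rohn. An algorithm for checking regularity of interval matrices. \emph{SIAM J. Matrix Anal. Appl.}, 20, 1999.
\bibitem{Khachiyan} L. Khachiyan. On the complexity of approximating extremal determinants in matrices. \emph{J. Complexity}, 11, 1995.
\bibitem{KT} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
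\bibitem{Macchi} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. in Appl. Probab.}, 7, 1975.
\bibitem{Poinas} A. Poinas. On determinantal point processes with nonsymmetric kernels. \emph{Electron. J. Probab.}, 31, 2026. arXiv:2406.03360.
\bibitem{Popova} E. D. Popova. Necessary and sufficient conditions for regularity of interval parametric matrices. arXiv:2106.14317, 2021.
\bibitem{Rohn} J. Rohn. Systems of linear interval equations. \emph{Linear Algebra Appl.}, 126, 1989.
\bibitem{Rump} S. M. Rump. Theorems of Perron--Frobenius type for matrices without sign restrictions. \emph{Linear Algebra Appl.}, 266, 1997.
\bibitem{Scholtes} S. Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.
\bibitem{Talagrand} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.
\bibitem{TL} M. J. Tsatsomeros and L. Li. A recursive test for $P$-matrices. \emph{BIT}, 40, 2000.
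\end{thebibliography}

\end{document}
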